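\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{Exponential sample size bounds for Delaunay outlyingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Delaunay outlyingness of an observation is the geometric mean of the lengths of its Delaunay edges. Heikkil\"a showed that, in a fixed dimension, this score eventually separates a sample on a strictly convex body from finitely many outliers. We ask how large the sample size $n$ must be when the dimension $k$ grows. For every log-concave distribution and $n\le e^{ck}$, all pairs of observations are adjacent with high probability. For uniform samples from convex bodies with the volume of the unit ball and diameter $o(k)$, a typical score is at least $(1-o(1))\min\{2n^{-1/k},\sqrt2\}$. The ball attains this bound when $\log n=o(k^2)$. For the spherical shell of Heikkil\"a's simulations, with an outlier at the centre and $n^{1/k}\to\lambda$, we find the exact thresholds. The outlier becomes the highest scoring point at $\lambda\approx3.054$, and below $\lambda\approx1.824$ it is the lowest scoring point of the whole sample. The nearest neighbour distance finds it as soon as $\lambda>11/7$.
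\end{abstract}

\emph{Running headline:} Delaunay outlyingness in high dimension

\section{Introduction}

An outlyingness score is useful once the sample is large enough for ordinary observations to score below anomalous ones. \citet{H} proposed scoring a point by the geometric mean of its distances to its Delaunay neighbours. For $n$ observations with a positive density on a strictly convex body in $\R^k$, he proved that their largest score $\gamma_n$ tends to zero in probability, while the scores of finitely many exterior points stay away from zero. The theorem has no rate. His simulations, which place an outlier at the centre of a spherical shell, show more errors as $k$ increases from $3$ to $5$.

In this paper, we prove lower bounds that limit any quantitative version of that theorem. For log-concave distributions, the observations are pairwise adjacent until $n$ is exponential in $k$ (Theorem \ref{thm:complete}). For uniform distributions on convex bodies of a given volume that are not too elongated, we find the asymptotically smallest possible typical score, throughout the range $k<n\le e^{o(k^2)}$ (Theorem \ref{thm:ball}). We then compute the limiting scores in the shell model (Theorem \ref{thm:shell}). There, Delaunay outlyingness needs about $3.054^k$ observations to rank the outlier first. For $n=1.7^k$, say, it ranks the outlier last, although the nearest neighbour distance already ranks it first.

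We know of no earlier rates or sample size bounds for this score, but there is related work in stochastic geometry. The closest is by \citet{IKM}, who study a homogeneous Poisson process in $\R^k$ as $k\to\infty$. They show that a typical point has $(2+o(1))^k$ Delaunay neighbours, almost all at about twice the nearest neighbour distance. This is the source of the factor $2$ in our results. In our setting the edges can be comparable in length to the support, so its shape cannot be ignored. \citet{A} bound the longest Delaunay edge of a uniform sample in a ball, and our upper bound for the ball uses their empty-region method.

Neighbourliness of the convex hull, which implies pairwise adjacency, was studied for the ball by \citet{BF}. For general log-concave samples, the neighbourliness bound of \citet{ALPT} does not reach beyond $\log n=O(\sqrt k)$. \citet{BGP} used centroid bodies to cut single points off an exponentially large log-concave sample, with an exponent that is dimension-free by \citet{KL}. The proof of Theorem \ref{thm:complete} adapts their method to pairs of points.

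Section \ref{sec:def} recalls the score and gives two criteria for adjacency. The general lower bounds are stated in Section \ref{sec:bounds}. The shell and two further examples are treated in Section \ref{sec:examples}, and Section \ref{sec:discussion} discusses the results. Longer proofs are collected in the Appendix.

\section{Delaunay outlyingness and empty balls}\label{sec:def}

We write $|\cdot|$ for the Euclidean norm, $d(\cdot,\cdot)$ for the distance between sets and $\#$ for cardinality. Balls and half-spaces are closed.

\begin{definition}
Let $S\subset\R^k$ be finite. Distinct points $x,y\in S$ are adjacent, written $x\sim y$, if they lie on the boundary of a ball whose interior misses $S$. The Delaunay outlyingness of $x\in S$ is
\[
f_S(x)=\Big(\prod_{y\sim x}|x-y|\Big)^{1/\#\{y\,:\,y\sim x\}}.
\]
\end{definition}

Throughout, $U_n=\{X_1,\dots,X_n\}$ is the set of inliers and $F$ is a deterministic finite set of outliers. Unless stated otherwise, the $X_i$ are i.i.d.\ and their law $\mu$ has a density. Adjacency refers to $S=U_n\cup F$, and
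\[
f=f_{U_n\cup F},\qquad \gamma_n=\max_{i\le n}f(X_i),\qquad \tau^2=\E|X_1-\E X_1|^2 .
\]
All of $n$, $\mu$ and $F$ may depend on $k$. Limits are taken as $k\to\infty$, and a.a.s.\ means with probability tending to one. By exchangeability, a property that holds a.a.s.\ for $X_1$ holds for all but $o_P(n)$ inliers.

The following two lemmas are standard in substance. They reduce adjacency to estimating the mass of balls through two points.

\begin{lemma}\label{lem:suff}
If a ball or a half-space meets $S$ exactly in $\{x,y\}$, then $x\sim y$.
\end{lemma}

\begin{lemma}\label{lem:nec}
Let $n>k$ and $\#F\le n$. Almost surely, every point has at least $k$ neighbours. With probability at least $1-(2n)^{-k-1}$, every adjacent pair lies on the boundary of a ball $B$ whose interior misses $U_n\cup F$ and which satisfies
\[
\mu(B)\le \frac{4(k+1)\log(2n)}{n}.
\]
\end{lemma}

\section{Limits to the consistency property}\label{sec:bounds}

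Our first bound needs an assumption on only one projection of the data. Recall that the uniform density on any convex body is log-concave.

\begin{theorem}\label{thm:complete}
There are absolute constants $c,C>0$ with the following property. Let $\pi:\R^k\to\R^q$ be affine, and let $X_1,\dots,X_n$ be any random points for which $\pi(X_1),\dots,\pi(X_n)$ are i.i.d.\ with a log-concave density. If $\#F\le q/2$ and $n\le e^{cq}$, then with probability at least $1-Ce^{-cq}$ all points of $U_n$ are pairwise adjacent.
\end{theorem}

In this range an inlier's score averages its distances to all other inliers. It therefore stays at the scale of the whole distribution.

\begin{corollary}\label{cor:tau}
Let $\mu$ be log-concave, $\#F\le k/2$ and $k<n\le e^{ck}$. Then, for an absolute constant $C'$ and all $t>0$,
\[
\PP(\gamma_n\le t\tau)\le\PP(f(X_1)\le t\tau)\le C'\sqrt t+Ce^{-ck}.
\]
\end{corollary}

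The next theorem has a sharp constant and applies to larger samples as well. We normalize the volume, which only rescales the scores.

\begin{theorem}\label{thm:ball}
Let $\mu$ be uniform on a convex body $K\subset\R^k$ that has the volume of the unit ball, and suppose that $\tau=o(k)$. Let $n>k$ and put
\[
\ell=\min\{2n^{-1/k},\sqrt2\}.
\]
\begin{enumerate}
\item[(i)] Suppose that $\#F=o(k)$, and that either $n\ge2^k$ or $d(F,K)\ge\ell/2$. The latter includes $F=\varnothing$. Then, for every $\varepsilon>0$, a.a.s.
\[
\gamma_n\ge f(X_1)\ge(1-\varepsilon)\ell .
\]
\item[(ii)] If $K$ is the unit ball, $F=\varnothing$ and $\log n=o(k^2)$, then $f(X_1)/\ell\to_P1$. If moreover $n\ge2^{k/2}$, then $\gamma_n/\ell\to_P1$.
\end{enumerate}
\end{theorem}

The condition on $\tau$ holds whenever the diameter of $K$ is $o(k)$. It also holds for every body whose covariance matrix is a multiple of the identity, since then $\tau=O(1)$ by \citet{KL}. For all these bodies, a fixed cutoff $\alpha<\sqrt2$ flags almost every point of an outlier-free sample until $n$ reaches $(2/\alpha-o(1))^k$. Bounding each edge below by the nearest neighbour distance, and that distance by volume, would give only $(1/\alpha-o(1))^k$.

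\section{Examples}\label{sec:examples}

In Section \ref{sec:shell} we analyse the simulation model of \citet[Section 4.1]{H}. Section \ref{sec:flat} gives an example with a strictly convex support, and Section \ref{sec:noise} one with nearly planar data.

\subsection{An outlier at the centre of a shell}\label{sec:shell}

Fix $0<a<b$. Let $X_i=R_i\Theta_i$, where $R_i$ is uniform on $[a,b]$ and $\Theta_i$ is independent of $R_i$ and uniform on the unit sphere of $\R^k$. Let $F=\{0\}$. For $\lambda\ge1$, define
\[
a_\lambda=\min\Big\{b,\frac{a}{\sqrt{1-\lambda^{-2}}}\Big\},\qquad
g(\lambda)=\exp\Big(\frac1{a_\lambda-a}\int_a^{a_\lambda}\log r\,dr\Big),
\]
with $a_1=b$.

\begin{theorem}\label{thm:shell}
Suppose that $n>k$ and $n^{1/k}\to\lambda\in[1,\infty)$.
\begin{enumerate}
\item[(i)] $f(0)\to_P g(\lambda)$.
\item[(ii)] If $\lambda\ge\sqrt2$, then $\max_{i\le n}\big|f(X_i)-2R_i/\lambda\big|\to_P0$.
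\item[(iii)] If $\lambda\le\sqrt2$, then for every $\varepsilon>0$, a.a.s.\ $\min_{i\le n}f(X_i)\ge\sqrt2\,a-\varepsilon$.
\end{enumerate}
\end{theorem}

The proof shows that edges between inliers satisfy
\[
\frac{|x-y|}{|x|+|y|}\le\frac1\lambda+o(1).
\]
For $\lambda\ge\sqrt2$, nearly all neighbours of an inlier lie at nearly the widest angle this inequality allows. That forces them to have nearly the same norm as the inlier.

\begin{corollary}\label{cor:shell}
In Theorem \ref{thm:shell}, take the simulation parameters $a=0.7$ and $b=1.1$. The equations $\lambda g(\lambda)=2a$ and $\lambda g(\lambda)=2b$ have unique solutions in $[\sqrt2,\infty)$, namely
\[
\lambda_-\approx1.824\qquad\text{and}\qquad\lambda_+\approx3.054 .
\]
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_-$, then a.a.s.\ the origin has the smallest score.
\item[(ii)] If $\lambda_-<\lambda<\lambda_+$, then the proportion of inliers scoring above the origin tends in probability to $(b-\lambda g(\lambda)/2)/(b-a)\in(0,1)$.
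\item[(iii)] If $\lambda>\lambda_+$, then a.a.s.\ the origin has the largest score.
\item[(iv)] If $\lambda>11/7$, then a.a.s.\ the origin has the largest nearest neighbour distance.
\end{enumerate}
\end{corollary}

The three simulations of \citet{H} have $n^{1/k}\approx5.84$, $4.16$ and $2.88$. Over 5000 runs, they produced respectively $0$, $84$ and $769$ inliers scoring above the origin. This trend agrees with the corollary, although subexponential factors matter in such low dimensions. For $k=20$, the quantity $\lambda_+^k$ is about $5\cdot10^9$.

\subsection{An outlier above a flat ellipsoid}\label{sec:flat}

The ranking can also be reversed under the hypotheses of the consistency theorem itself. Let $\mu$ be uniform on the centred ellipsoid $K$ with semi-axes $\rho,\dots,\rho,\rho/k$, where $\rho=k^{1/k}\to1$. This body is strictly convex and has the volume of the unit ball. Let $F$ consist of the point $(0,\dots,0,3/4)$.

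Every point of $K$ is within $5/4+o(1)$ of the outlier, so its score is at most $5/4+o(1)$. Since $d(F,K)\to3/4>\sqrt2/2$, Theorem \ref{thm:ball}(i) applies. If $k<n\le\lambda^k$ for a fixed $\lambda<8/5$, then $\ell\ge\min\{2/\lambda,\sqrt2\}>5/4$. Hence all but $o_P(n)$ inliers score above the outlier.

\subsection{Arbitrarily small noise}\label{sec:noise}

Let $Y_i=R_i\Theta_i$, $1\le i\le n$, follow the shell model in the plane, and let $Y_0=0$. Append $q=\lceil c^{-1}\log(n+1)\rceil$ noise coordinates to each point:
\[
X_i=(Y_i,\sigma_nZ_i),\qquad 0\le i\le n.
\]
Here $c$ is the constant of Theorem \ref{thm:complete}, the $Z_i$ are independent and uniform on the unit ball of $\R^q$, and $\sigma_n>0$ tends to zero at any speed. The nearest neighbour distance is at least $a$ at $X_0$, and its maximum over the other points tends to zero in probability.

By Theorem \ref{thm:complete}, all $n+1$ points are a.a.s.\ pairwise adjacent. Let $f$ denote their scores. The mean of $\log|y-z|$ over a circle $|z|=r$ is $\log\max\{|y|,r\}$, and $|X_i-X_j|\ge|Y_i-Y_j|$. The law of large numbers therefore gives
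\[
\log f(X_0)\to_P\E\log R_2,\qquad
\log f(X_1)\ge\E\big[\log\max\{R_1,R_2\}\mid R_1\big]-o_P(1).
\]
The second expectation exceeds the first almost surely. So $O(\log n)$ coordinates of arbitrarily small noise put the outlier below all but $o_P(n)$ inliers.

\section{Discussion}\label{sec:discussion}

We have shown that Delaunay outlyingness needs exponentially large samples in several basic models. In the shell model, a different mean would help little. For $\lambda\ge\sqrt2$, the proof of Theorem \ref{thm:shell} shows that almost all edges at an inlier $x$ have length $2|x|/\lambda+o(1)$, and that the others are bounded away from zero and infinity. Every edge at the origin has length at most $a_\lambda+o(1)$. With the parameters of Corollary \ref{cor:shell}, we have $a_\lambda<2b/\lambda$ for $\sqrt2\le\lambda\le2.95$. In that range, neither the median nor any fixed power mean of the edge lengths ranks the origin first.

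The triangulation itself does identify the outlier earlier. For $\lambda>\sqrt2$, the same proof shows that the origin is adjacent to a positive proportion of the sample, while every inlier has $o(n)$ neighbours. Averaging over the edges discards this information.

Our asymptotic thresholds do not determine subexponential factors in $n$. We also do not know the best constant $c$ in Theorem \ref{thm:complete}, or whether the condition $\tau=o(k)$ can be removed from Theorem \ref{thm:ball}.

\section*{Appendix: Proofs}

The diametral ball of $x$ and $y$ is the ball that has the segment $[x,y]$ as a diameter.

\begin{proof}[Proof of Lemma \ref{lem:suff}]
A half-space as in the statement can be enlarged slightly so that $x$ and $y$ are interior and no other point of $S$ enters. It then contains a ball that contains $x$ and $y$, so it suffices to treat a ball. Shrink the ball by homotheties centred at $x$ until $y$ is on its boundary. Then shrink it by homotheties centred at $y$ until $x$ is on its boundary too. The resulting ball lies in the original one.
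\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nec}]
Almost surely $S=U_n\cup F$ affinely spans $\R^k$. Then the Voronoi cell $V_x$ of any $x\in S$ is a polyhedron containing no line, so each of its nonempty faces contains a vertex. A vertex is the centre of a ball whose interior misses $S$ and whose boundary contains $k+1$ affinely independent points of $S$, including $x$. This gives $k$ neighbours. If $x\sim y$, we may take the vertex in the face $V_x\cap V_y$, and then $y$ is on the boundary too.

Put $m=4(k+1)\log(2n)/n$. If $n<2(k+1)$, then $m>1$ and we are done. Otherwise, there are at most $(2n)^{k+1}$ choices of $k+1$ points, and for each of them at least $n/2$ observations are independent of the circumscribed ball. The probability that one of these balls has mass above $m$ and no observation in its interior is at most $(2n)^{k+1}e^{-mn/2}=(2n)^{-k-1}$.
\end{proof}

We use three known facts about a random vector $Y$ in $\R^m$ with a log-concave density. It is called isotropic if it has mean zero and identity covariance. The constants $L,C_0,C_1$ are absolute.
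\begin{enumerate}
\item[(F1)] If $Y$ is isotropic, its density is at most $L^m$ \citep{KL}.
\item[(F2)] If $Y$ is isotropic and $2\le p\le m$, the convex body $Z_p$ with support function $\xi\mapsto(\E|\langle Y,\xi\rangle|^p)^{1/p}$ satisfies $\vol(Z_p)^{1/m}\le C_0\sqrt{p/m}$. This is due to \citet{P}; see also \citet[Theorem 2.1]{BGP}.
\item[(F3)] $\E|Y|^{-1/2}\le C_1(\E|Y|^2)^{-1/4}$. This is the negative moment inequality of \citet{G}, combined with Borell's comparison of the first and second moments.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $m=\lceil q/2\rceil$. Translate $\pi$ so that $\E\pi(X_1)=0$. Project onto an $m$-dimensional subspace orthogonal to $\pi(F)$, and normalize the covariance by a linear map. Projections preserve log-concavity. We obtain an affine map $\pi':\R^k\to\R^m$ that sends $F$ to $0$ and for which the $Y_i=\pi'(X_i)$ are i.i.d., isotropic and log-concave.

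Choose an absolute $\beta\in(0,1)$ with $4eLC_0\sqrt\beta\le e^{-2}$, and put $p=\beta m$. By taking $C$ large we may assume $p\ge2$. The body $Q=eZ_p$ contains the unit ball, which is $Z_2$.

Let $J=\lceil e^m\rceil$. If the segment $[Y_1,Y_2]$ meets $Q$ and has length at most $J$, then one of the points $(1-j/J)Y_1+(j/J)Y_2$, $0\le j\le J$, lies in $2Q$. By (F1), each of them has density at most $(2L)^m$. Since $\E|Y_1-Y_2|^2=2m$, (F2) gives
\[
\PP([Y_1,Y_2]\cap Q\ne\varnothing)\le 2me^{-2m}+(J+1)(4eLC_0\sqrt\beta)^m\le4e^{-m}.
\]

Condition on $Y_1,Y_2$, and suppose the segment misses $Q$. By separation, there is a vector $\xi$ with
\[
h:=\min\{\langle Y_1,\xi\rangle,\langle Y_2,\xi\rangle\}>\max_{z\in Q}\langle z,\xi\rangle>0.
\]
The half-space $\{z:\langle\pi'(z),\xi\rangle\ge h\}$ contains $X_1$ and $X_2$ and misses $F$. By Markov's inequality for the $p$th moment, it contains any given other observation with probability at most $e^{-p}$. By Lemma \ref{lem:suff}, the probability that some pair is not adjacent is at most
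\[
n^2(4e^{-m}+ne^{-\beta m})\le5n^3e^{-\beta q/2}.
\]
The theorem follows with $c=\beta/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tau}]
Apply Theorem \ref{thm:complete} with $\pi$ the identity. When $X_1$ has at least $n-1$ neighbours, the inequality between the geometric and arithmetic means gives
\[
f(X_1)^{-1/2}\le\frac1{n-1}\sum_{y\in(U_n\cup F)\setminus\{X_1\}}|X_1-y|^{-1/2}.
\]
For fixed $y$, the vector $X_1-y$ is log-concave and $\E|X_1-y|^2\ge\tau^2$. By (F3), the right side has mean at most $2C_1\tau^{-1/2}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
(i) Fix $\varepsilon\in(0,1/2)$. Put $s=(1-\varepsilon)\ell$ and $s'=(1-\varepsilon/2)\ell$. For $x\in K$, let $\phi_x(t)=\mu(B(x,t))$. Every ball of radius $t$ has mass at most $t^k$. By the Brunn--Minkowski inequality, $\phi_x^{1/k}$ is concave on $[0,\infty)$.

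We first record three properties that $x=X_1$ has a.a.s.

\emph{(a) $\phi_x(s)\le e^{-c_1k}$, where $c_1>0$ depends only on $\varepsilon$.} By the Riesz rearrangement inequality, $\E\phi_{X_1}(s)=\PP(|X_1-X_2|\le s)$ is largest when $K$ is the unit ball. In the ball, $|X_1|,|X_2|\ge1-\varepsilon/4$ and $\langle X_1,X_2\rangle\le\varepsilon/4$ except with exponentially small probability. These inequalities give $|X_1-X_2|^2\ge2-3\varepsilon/2>s^2$. Now use Markov's inequality.

\emph{(b) $\phi_x(D)\ge1/2$, where $D=\sqrt{k\tau}+2\tau+2=o(k)$.} By Chebyshev's inequality, $B(\E X_1,2\tau)$ has mass at least $3/4$, and $|X_1-\E X_1|\le\sqrt{k\tau}$ with probability at least $1-\tau/k$.

\emph{(c) $d(x,F)\ge\ell/2$, and for every $y\in K\cap B(x,s')$ the diametral ball of $x$ and $y$ misses $F$.} If $d(F,K)\ge\ell/2$, this holds because the ball has its centre in $K$ and radius below $\ell/2$. If $n\ge2^k$, then $s'\le1-\varepsilon/2$ and $\PP(d(X_1,F)\le s')\le\#F\,(s')^k\to0$. This suffices, since the diametral ball lies in $B(x,s')$.

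Condition on $X_1=x$ with these properties. The estimates below are uniform in such $x$. By (a) and (b), $\phi_x(D)^{1/k}-\phi_x(s)^{1/k}\ge c_2$ for large $k$, where $c_2>0$ depends only on $\varepsilon$. Concavity gives
\[
\phi_x(s')^{1/k}-\phi_x(s)^{1/k}\ge\frac{c_2(s'-s)}{D}=\frac{c_2\varepsilon\ell}{2D}.
\]
Since $\phi_x(s)^{1/k}\le s\le\ell$, it follows that
\begin{equation}\label{eq:growth}
\frac{\phi_x(s')}{\phi_x(s)}\ge T:=\Big(1+\frac{c_2\varepsilon}{2D}\Big)^k\to\infty .
\end{equation}

Let $N=(n-1)\phi_x(s')$, and let $M$ be the number of other inliers in $B(x,s)$. By \eqref{eq:growth}, $\E M\le N/T$. If $N\le\sqrt T$, then $M=0$ a.a.s.

Suppose instead that $N>\sqrt T$. Then a.a.s.\ $M\le N/\sqrt T$, and $B(x,s')$ contains at least $N/2$ other inliers. The expected number of these whose diametral ball with $x$ contains a third inlier is at most
\[
Nn(s'/2)^k\le N(1-\varepsilon/2)^k=o(N).
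\]
By (c) and Lemma \ref{lem:suff}, $x$ has a.a.s.\ at least $N/4$ neighbours.

In both cases, edges to inliers within distance $s$ make up a.a.s.\ a proportion at most $4/\sqrt T$ of the edges at $x$. Edges to $F$ make up a proportion at most $\#F/k=o(1)$, by Lemma \ref{lem:nec}. Finally, a.a.s.\ every edge at $x$ has length at least $\ell/4$, by (c) and because $n(\ell/4)^k\le2^{-k}$. Hence $f(x)\ge s\,4^{-o(1)}$ a.a.s. As $\varepsilon$ was arbitrary, this proves (i).

(ii) Let $x,y$ be distinct points of the unit ball, and let $B$ be a ball with centre $p$ that has both on its boundary. Put $w=(x+y)/2$ and $t=|x-y|/2$. The squared radius of $B$ is $|p-w|^2+t^2$. Therefore $w+v\in B$ whenever $|v|\le t$ and $\langle v,p-w\rangle\ge0$.

Decompose $v=v_\parallel+v_\perp$ with respect to a line through $0$ and $w$, and consider the symmetric cylinder
\[
G=\{v:\ |v_\parallel|\le t^2/(3k),\ |v_\perp|^2\le(1-1/k)t^2\}.
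\]
For $v\in G$ we have $|v|^2+2|v_\parallel|\le t^2$. Since $|w|^2\le1-t^2$, this gives $|v|\le t$ and $|w+v|\le1$. So at least half of $w+G$ lies in $B\cap K$. Writing $\omega_k$ for the volume of the unit ball, and using $\omega_{k-1}/\omega_k\ge1/2$, we get
\[
\mu(B)\ge\frac{\omega_{k-1}}{\omega_k}\Big(1-\frac1k\Big)^{(k-1)/2}\frac{t^{k+1}}{3k}\ge\frac{t^{k+1}}{10k}.
\]
By Lemma \ref{lem:nec} and $\log n=o(k^2)$, a.a.s.\ every edge has length at most
\begin{equation}\label{eq:longest}
2\Big(\frac{40k(k+1)\log(2n)}{n}\Big)^{1/(k+1)}=(2+o(1))n^{-1/k}.
\end{equation}
Together with (i), this settles the case $n\ge2^{k/2}$.

For $n<2^{k/2}$ it remains to show $f(X_1)\le\sqrt2+o_P(1)$. Passing to subsequences, assume $n^{1/k}\to\lambda\le\sqrt2$. If $\lambda=\sqrt2$, use \eqref{eq:longest}. If $\lambda<\sqrt2$, then $|X_1-X_2|\to_P\sqrt2$ implies that the diametral ball of $X_1$ and $X_2$ has mass $o_P(1/n)$. Thus $X_1\sim X_2$ a.a.s. So $X_1$ has $n-o_P(n)$ neighbours. Only $o_P(n)$ of them are farther than $\sqrt2+\varepsilon$, and none is farther than $2$. This gives the required bound.
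\end{proof}

We turn to the shell. For $z\ne0$, write $\hat z=z/|z|$. If $\Theta$ is uniform on the unit sphere and $v$ is a unit vector, the angle between them has density proportional to $\sin^{k-2}$. Hence, for fixed $0\le\alpha<\beta\le\pi/2$,
\begin{equation}\label{eq:cap}
\PP\big(\alpha\le\angle(\Theta,v)\le\beta\big)=(\sin\beta+o(1))^k .
\end{equation}
For distinct nonzero $x,y$ with norms $r,r'$ and angle $\psi<\pi$, put
\[
\Phi(x,y)=\frac{2\sqrt{rr'}}{r+r'}\cos\frac\psi2=\Big(1-\frac{|x-y|^2}{(r+r')^2}\Big)^{1/2}.
\]

\begin{lemma}\label{lem:phi}
Let $x,y$ be as above, and let $v$ be the unit vector in the direction of $\hat x+\hat y$.
\begin{enumerate}
\item[(a)] Some ball contains $x$ and $y$, misses $0$, and lies in the cone $\{z:\langle\hat z,v\rangle\ge\Phi(x,y)\}$.
\item[(b)] Suppose that a ball with centre $p$ has $x,y$ on its boundary and does not have $0$ in its interior. Then, for every $t\ge1$, it contains all $z$ with $t^{-1}\le|z|/\sqrt{rr'}\le t$ and $\langle\hat z,\hat p\rangle\ge t\,\Phi(x,y)$.
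\end{enumerate}
\end{lemma}

\begin{proof}
A ball with centre $p$ has the form $\{z:|z|^2+\zeta\le2\langle p,z\rangle\}$. Put $s=\sqrt{rr'}$.

For (a), take $\zeta=s^2$ and $p=(r+r')v/(2\cos(\psi/2))$. Equality holds at $x$ and $y$, and $0$ is excluded. Every $z$ in the ball satisfies $2\langle p,z\rangle\ge2s|z|$, so $\langle\hat z,v\rangle\ge s/|p|=\Phi(x,y)$.

In (b) we have $\zeta\ge0$. Divide the equalities at $x$ and $y$ by $r$ and $r'$ and add them. This gives
\[
(r+r')(1+\zeta/s^2)=2\langle p,\hat x+\hat y\rangle\le4|p|\cos(\psi/2),
\]
that is, $s+\zeta/s\le2|p|\Phi(x,y)$. For $z$ as in the statement,
\[
|z|+\zeta/|z|\le t(s+\zeta/s)\le2\langle p,\hat z\rangle . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shell}]
Define $\theta\in(0,\pi/2]$ by $\sin\theta=1/\lambda$. By \eqref{eq:cap}, a cone of fixed angular radius below $\theta$ has mass exponentially smaller than $1/n$. A cone of fixed angular radius above $\theta$ has, when $\lambda>1$, mass exponentially larger than $1/n$. This remains true if the norms are restricted to a subinterval of $[a,b]$ of fixed positive length. We work on the event of Lemma \ref{lem:nec}, whose balls have mass $O(k^2/n)$ and so cannot contain such a set.

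\emph{Step 1: the origin.} Fix $r_0\in(a,b]$ with $a/r_0>\cos\theta$. If $|y|\le r_0$, every point $z$ of the shell in the diametral ball of $0$ and $y$ satisfies $\langle\hat z,\hat y\rangle\ge a/r_0$. This ball therefore has mass $o(1/n)$. By Lemma \ref{lem:suff} and Markov's inequality, all but $o_P(n)$ of the inliers with norm at most $r_0$ are adjacent to $0$.

Conversely, fix $r_1$ with $a/r_1<\cos\theta$, which is possible when $\lambda>1$. Choose $a'\in(a,b]$ with $a'/r_1<\cos\theta$. If a ball with centre $p$ has $0$ and $y$ on its boundary and $|y|\ge r_1$, then $2|p|\ge r_1$. It thus contains all $z$ with $a\le|z|\le a'$ and $\langle\hat z,\hat p\rangle\ge a'/r_1$. Hence a.a.s.\ no neighbour of $0$ has norm $r_1$ or more.

It follows that the neighbours of $0$ are, up to $o_P(n)$ points, the inliers with norm in $[a,a_\lambda]$. The law of large numbers gives (i).

If $\lambda=1$, then \eqref{eq:cap} and a union bound give $\max_{i\ne j}|\langle\Theta_i,\Theta_j\rangle|\to_P0$. All distances between inliers are then at least $\sqrt2\,a-o_P(1)$. Each inlier has at least $k$ neighbours and is at distance at least $a$ from $0$, so (iii) follows. Assume from now on that $\lambda>1$.

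\emph{Step 2: restrictions on edges.} For every $\varepsilon\in(0,\cos\theta)$, a.a.s.
\begin{equation}\label{eq:phi}
\Phi(x,y)\ge\cos\theta-\varepsilon\quad\text{for all adjacent inliers }x,y.
\end{equation}
Indeed, choose $t>1$ with $t(\cos\theta-\varepsilon)<\cos\theta$. If a pair violates \eqref{eq:phi}, then by Lemma \ref{lem:phi}(b) its ball from Lemma \ref{lem:nec} contains one of the sets excluded above. Here we use that $0\in F$ and that $\sqrt{rr'}\in[a,b]$.

Next let $\alpha_0=\arcsin(1/(2\lambda^2))$. By \eqref{eq:cap} and a union bound, a.a.s.
\begin{equation}\label{eq:sep}
\angle(X_i,X_j)\ge\alpha_0\quad\text{for all }i\ne j.
\end{equation}
All edge lengths then lie in the fixed interval $[2a\sin(\alpha_0/2),2b]$.

\emph{Step 3: every inlier has many neighbours.} Put $\psi_*=\min\{2\theta,\pi/2\}$, so that $\theta<\psi_*$. Fix $\beta\in(\theta,\psi_*)$. We show that a.a.s.\ every inlier has at least $(\lambda\sin\beta-o(1))^k$ neighbours.

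Choose $\kappa<1$ with $\kappa\cos(\beta/2)>\cos\theta$ and $\kappa>\cos\alpha_0$. Condition on $X_1=x$, and write $r=|x|$ and $\psi_y=\angle(x,y)$. Let
\[
A=\Big\{y:\ \psi_y\le\beta,\ \frac{2\sqrt{r|y|}}{r+|y|}\ge\kappa\Big\},\qquad N=(n-1)\mu(A).
\]
By \eqref{eq:cap}, $N=(\lambda\sin\beta+o(1))^k$ uniformly in $x$, and $\lambda\sin\beta>1$. For $y\in A$, put
\[
W(y)=\big\{z:\ \angle(x,z)\ge\alpha_0,\ \langle\hat z,\hat x+\hat y\rangle\ge\kappa(1+\cos\psi_y)\big\}.
\]
The second condition describes the cone of angular radius $\arccos(\kappa\cos(\psi_y/2))$ about $\hat x+\hat y$, which contains the ball of Lemma \ref{lem:phi}(a). For $j,l\ge2$ with $j\ne l$, say that $l$ blocks $j$ if $X_j\in A$ and $X_l\in W(X_j)$. On the event \eqref{eq:sep}, every unblocked $X_j\in A$ is adjacent to $x$.

Let $h(z)=\mu\{y\in A:z\in W(y)\}/\mu(A)$. We claim that there is a constant $c_3>0$ such that, with $\eta=e^{-c_3k}$ and for large $k$,
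\begin{equation}\label{eq:eta}
n\mu(W(y))\le\eta\ \text{ for all }y\in A,\qquad h(z)\le\eta\ \text{ for all }z.
\end{equation}
The first bound follows from $\kappa\cos(\beta/2)>\cos\theta$. For the second, write $\hat y=\hat x\cos\psi_y+w\sin\psi_y$. Under $\mu$ conditioned on $A$, the vector $w$ is uniform on the unit sphere of $x^\perp$. If $z\in W(y)$, then
\[
\langle\hat z,w\rangle\sin\psi_y\ge(1+\cos\psi_y)(\kappa-\cos\alpha_0).
\]
In particular $\langle\hat z,w\rangle\ge\kappa-\cos\alpha_0$. By \eqref{eq:cap} in dimension $k-1$, this has exponentially small probability, uniformly in $z$.

Let $H=\sum_{l\ge2}h(X_l)$. By Fubini's theorem and \eqref{eq:eta}, $n\E h(X_2)\le\eta$. Since $e^u\le1+2u$ on $[0,1]$, we get $\E e^{H/\eta}\le e^2$, and therefore
\[
\PP(H>1/100)\le e^{2-1/(100\eta)}.
\]
Let $I_j$ indicate that some $l<j$ blocks $j$ and that $\sum_{2\le l<j}h(X_l)\le1/100$. Given $X_2,\dots,X_{j-1}$, the probability that $I_j=1$ is at most $\mu(A)/100$. Hence $\E\exp(\sum_jI_j)\le e^{N/50}$, and
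\[
\PP\Big(\sum_jI_j\ge N/8\Big)\le e^{-N/10}.
\]
The same bound holds with the order of the indices reversed. By Chernoff's inequality, $A$ contains at least $N/2$ of $X_2,\dots,X_n$ except with probability $e^{-N/8}$. So $A$ contains at least $N/4$ unblocked observations, except with probability at most
\[
e^{2-1/(100\eta)}+2e^{-N/10}+e^{-N/8}=o(1/n).
\]
A union bound over the inliers, together with \eqref{eq:sep}, proves the claim of this step.

\emph{Step 4: the scores.} Fix $\theta<\beta_0<\beta<\psi_*$. By \eqref{eq:cap}, Chernoff's inequality and a union bound, a.a.s.\ every inlier has at most $(\lambda\sin\beta_0+o(1))^k$ other inliers within angle $\beta_0$. This is exponentially less than the bound in Step 3. Thus, uniformly over the inliers $x$, all but a vanishing proportion of the edges at $x$ lead to inliers $y$ with $\angle(x,y)\ge\beta_0$. The remaining edges affect $\log f(x)$ by $o(1)$, because all lengths lie in a fixed compact subinterval of $(0,\infty)$.

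If $\lambda\le\sqrt2$, then $\psi_*=\pi/2$. An angle of at least $\beta_0$ gives $|x-y|\ge2a\sin(\beta_0/2)$. Letting $\beta_0\uparrow\pi/2$ proves (iii).

If $\lambda\ge\sqrt2$, then $\psi_*=2\theta$. The edges that matter satisfy both $\angle(x,y)\ge\beta_0$ and \eqref{eq:phi}. As $\beta_0\uparrow2\theta$ and $\varepsilon\downarrow0$, these two conditions force $\angle(x,y)\to2\theta$ and $|y|/|x|\to1$, uniformly. Hence $|x-y|$ approaches $2|x|\sin\theta=2|x|/\lambda$ uniformly, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shell}]
For every $\lambda$ we have $g(\lambda)\le(a+b)/2=0.9<\sqrt2\,a$. Theorem \ref{thm:shell}(i) and (iii) therefore show that the origin has the smallest score when $\lambda\le\sqrt2$.

For $\lambda\ge\sqrt2$ we have $a_\lambda\le\sqrt2\,a<b$. So $\lambda g(\lambda)$ is the geometric mean of the uniform distribution on
\[
\big[\,a\lambda,\ a\lambda^2/\sqrt{\lambda^2-1}\,\big].
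\]
Both endpoints increase on $[\sqrt2,\infty)$. Thus $\lambda g(\lambda)$ increases continuously and strictly from a value below $2a$ to infinity, and $\lambda_\pm$ are well defined. Assertions (i)--(iii) now follow by comparing $g(\lambda)$ with $2R_i/\lambda$.

For (iv), let $\sin\theta=1/\lambda<7/11$, so that $\cos\theta>3/4$. Fix a small $\varepsilon>0$. Given an inlier of norm $r$, consider the points whose angle with it is in $[\theta,\theta+\varepsilon]$ and whose norm is within $\varepsilon$ of $\max\{a,r\cos\theta\}$. By \eqref{eq:cap}, this set has mass exponentially larger than $1/n$. So a.a.s., for every inlier, the set contains another inlier. The squared distance between the two is at most
\[
(a-r\cos\theta)_+^2+r^2\sin^2\theta+O(\varepsilon).
\]
The main term is convex in $r$. It equals $2a^2(1-\cos\theta)<a^2$ at $r=a$, and $b^2/\lambda^2<a^2$ at $r=b$. For small $\varepsilon$, every inlier thus has nearest neighbour distance below $a$, while that of the origin is at least $a$.
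\end{proof}

\end{document}
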